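# The Exact Threshold for Label Permutation in High-Dimensional Generalized Linear Models, and a Missing-Data Design that Attains It in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a generalized linear model with $n$ units, $p$ covariates and $m$ responses per unit. The rows of the response matrix are permuted, and each entry is observed with probability $q$. We work in the regime $qn/p\to\alpha\in(0,\infty)$, which includes $p>n$. In this regime no coefficient vector can be estimated consistently, even from correctly labeled data. For Gaussian covariates and coefficients, and for Gaussian, logistic, Poisson and other responses, we prove that exact recovery of the permutation has a sharp threshold at
$$qm=\max\{1/A,\,1/D\}\,\log n .$$
The constant $A$ is the area under a Bayesian learning curve, and $D$ is a Hellinger exponent evaluated at the end of that curve. Either term can be the larger one.

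We then show that the pattern of missing entries can remove the computational obstacle. Suppose that $p=o(n)$, that the same number of observations is arranged in a band, and that an arbitrarily small fraction of the labels is verified. A polynomial-time algorithm then recovers an arbitrary permutation of the remaining labels exactly, down to the same threshold.

## 1 Introduction

Covariates and responses are often stored in separate files, and the link between the files may be lost or deliberately removed. Restoring it is the broken sample problem (DeGroot et al., 1971). In educational testing and in rating data (Narayanan and Shmatikov, 2008), the responses are discrete, most of them are missing, and every item has its own unknown coefficient vector.

Fang and Li (2022) formulated this situation as
$$Y_{miss}=E\circ(\Pi^\sharp Y^\sharp).$$
Here $Y^\sharp$ follows a generalized linear model (GLM) with natural parameters $XB^\sharp$, the matrix $\Pi^\sharp$ is an unknown permutation, and $E$ is a mask with independent Bernoulli$(q)$ entries. Their recovery conditions ask for at least a large multiple of $\log n$ observed responses per unit, with $p=O((qn)^a)$ and $a<1/2$. Their efficient estimator is guaranteed when at most of order $qn/(p\log n)$ labels are moved.

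They point out two gaps. The GLM has no criterion that plays the role of the signal-to-noise ratio, and no efficient method is available when many labels are permuted. We address both questions in the regime where the unknown coefficients change the answer.

**Related work.** For linear models, recovery conditions were obtained by Pananjady et al. (2018), Slawski et al. (2020) and Zhang et al. (2022). Lufkin et al. (2024) found the sharp threshold for one response and $p=o(n)$. Wang et al. (2020) treat a GLM with one response and few mismatches. When the joint law of a pair is known, sharp exact recovery thresholds are due to Cullina et al. (2018) and Dai et al. (2019).

The closest statistical result is that of Wang and Hu (2026), for two weakly correlated Gaussian files related by an unknown rotation. They determine the almost exact threshold through an information criterion. For exact recovery they prove a converse and show that, above it, the truth beats every transposition. They conjecture that this converse is sharp. Our model is different, and we do not settle their conjecture.

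On the computational side, Niu et al. (2026) give a polynomial-time method for rotated Gaussian files with sufficiently large constant correlation. Li (2025) gives low-degree evidence that the fully shuffled linear model is hard when $m\ll p$.

| Work | Responses | Unknown parameter | Exact recovery |
|---|---|---|---|
| Cullina et al.; Dai et al. | discrete; Gaussian | none | sharp |
| Lufkin et al. | linear, $m=1$ | $p=o(n)$ | sharp |
| Fang and Li | GLM, missing entries | $p\ll\sqrt{qn}$ | unspecified constants |
| Wang and Hu | Gaussian, $m=p$ | $p\asymp\sqrt{n\log n}$ | converse |
| This paper | GLM, missing entries | $p\asymp qn$ | sharp |

*Table 1: A summary of related results.*

**Contributions.** Theorem 3.1 gives the sharp exact recovery threshold with unknown coefficients and missing entries. Theorem 4.1 attains that threshold in polynomial time under a banded mask with a small fraction of verified labels.

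We use several known ideas.

- The limiting learning curve of a GLM is due to Barbier et al. (2019). We rederive the part we need from log-concavity, in the spirit of Barbier et al. (2022).
- The trace bound for cycles and the second moment over transpositions follow Cullina et al. (2018).
- Our almost exact step parallels the information criterion of Wang and Hu (2026), who also use a posterior mean in their converse.
- The band is an instance of spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012; Donoho et al., 2013). It is decoded successively, as in Foschini (1996).

**Outline.** Section 2 introduces the model. Section 3 presents the threshold, and Section 4 the polynomial-time method. Section 5 concludes. All proofs are in the appendices.

## 2 Permutation Problem

### 2.1 Toy example

In Table 2, four groups of students answer overlapping sets of test items. The identities of the first two groups have been verified, and the other answer sheets are anonymous. The verified sheets give rough estimates for the items in set 2. These estimates help identify group 3, whose answers give estimates for set 3, and so on. Section 4 shows that a finer version of this scheme is optimal.

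| | Set 1 | Set 2 | Set 3 | Set 4 |
|---|---|---|---|---|
| Group 1 (verified) | ● | | | ● |
| Group 2 (verified) | ● | ● | | |
| Group 3 | | ● | ● | |
| Group 4 | | | ● | ● |

*Table 2: A banded pattern of observations.*

### 2.2 Model

Let $f(y\mid\lambda)=\exp\{y\lambda-\psi(\lambda)\}$ be a family of probability densities with respect to a measure $\rho$ on $\mathbb R$ that is not a point mass. Let
$$x_1,\dots,x_n\sim N(0,I_p),\qquad b_1,\dots,b_m\sim N(0,I_p/p)$$
be independent. Up to rescaling, this is Example 3.4 of Fang and Li (2022) and their main simulation setting.

Given these vectors and a permutation $\pi^\sharp$, the responses are independent with
$$y_{il}\sim f(\cdot\mid x_{\pi^\sharp(i)}^Tb_l).$$
We observe $X=(x_i)$, an independent mask $E$, and those $y_{il}$ with $E_{il}=1$. In the *uniform design*, the $E_{il}$ are independent Bernoulli$(q)$. Write $d=qm$ for the mean number of observed responses per unit. We make two assumptions.

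- *A0.* $|\psi(\lambda)|\le Ce^{C|\lambda|}$ for all $\lambda\in\mathbb R$.
- *A1.* $p\ge n^{a_0}$ for some $a_0>0$, and
$$qn/p\to\alpha\in(0,\infty),\qquad q\to q_0\in[0,1],\qquad d/\log n\to\tau\in(0,\infty).$$

Assumption A0 covers Gaussian, logistic, binomial and Poisson regression. A known intercept or signal strength can be absorbed into $\rho$ and $\psi$.

**Notation.** We write $O_i=\{l:E_{il}=1\}$ and $\mathcal S_l=\{i:E_{il}=1\}$, and $d_H$ for Hamming distance. The abbreviation "whp" means with probability tending to one. Constants $C$ do not depend on $n$.

A *matching* $M$ is a set of pairs $(i,j)$, each joining response row $i$ to $x_j$, with no $i$ or $j$ repeated. It defines a probability measure
$$\mu_l^M(db)\ \propto\ e^{-p\|b\|^2/2}\prod_{(i,j)\in M:\,E_{il}=1}f(y_{il}\mid x_j^Tb)\,db ,$$
whose mean is denoted by $\hat b_l(M)$.

## 3 Recovery Analysis when the Coefficients are Unknown

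### 3.1 Permutation recovery

The threshold is expressed through a scalar model. For $r\in[0,1]$, take independent $W\sim N(0,r)$ and $\xi\sim N(0,1)$, and let
$$\lambda=W+\sqrt{1-r}\,\xi,\qquad Y\sim f(\cdot\mid\lambda).$$
Thus $W$ is the part of the natural parameter that can be predicted. Let $g_r(y\mid w)$ be the density of $Y$ given $W=w$, and let $f_0$ be the marginal density of $Y$. Put
$$I(r)=\mathbb E\log\frac{g_r(Y\mid W)}{f_0(Y)},\qquad \Gamma(r)=\mathbb E\big[(\mathbb E[\xi\mid W,Y])^2\big].$$

**Learning curve.** For $a\ge0$, let $r(a)$ be the unique solution of $r=a\Gamma(r)$; see Lemma B.1. It is the predictable variance after $ap$ correctly labeled observations.

**Area.** Define
$$A=\frac1\alpha\int_0^\alpha I(r(a))\,da .$$

**Swap exponent.** Take $r=r(\alpha)$, an independent copy $W'$ of $W$, and
$$H(w,w')=1-\int\sqrt{g_r(y\mid w)g_r(y\mid w')}\,\rho(dy).$$
Define
$$D=-\frac1{2q_0}\log\mathbb E\big(1-q_0H(W,W')\big)^2\quad(q_0>0),\qquad D=\mathbb EH(W,W')\quad(q_0=0).$$

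Both $A$ and $D$ are positive and finite. Set $\tau^*=\max\{1/A,1/D\}$.

**Theorem 3.1.** *Assume A0, A1 and the uniform design.*

1. *If $\tau>\tau^*$, there is an estimator with $P(\hat\pi=\pi^\sharp)\to1$ for every $\pi^\sharp$.*
2. *If $\tau<\tau^*$ and $\pi^\sharp$ is uniformly distributed, every estimator has $P(\hat\pi=\pi^\sharp)\to0$.*
3. *If $\tau>1/A$, there is an estimator with $d_H(\hat\pi,\pi^\sharp)=o_p(n)$. If $\tau<1/A$ and $\pi^\sharp$ is uniformly distributed, there is $\varepsilon>0$ such that every estimator has $d_H(\hat\pi,\pi^\sharp)>\varepsilon n$ whp.*

### 3.2 Examples

**Example 3.1.** Consider the linear model with signal-to-noise ratio $s$, so that $\psi(\lambda)=s\lambda^2/2$, and put $\kappa=s/(1+s)$. Then
$$\Gamma(r)=\frac{\kappa(1-r)}{1-\kappa r},\qquad I(r)=-\tfrac12\log(1-\kappa r).$$
For $q=1$ and $r=r(\alpha)$, integration by parts and a Gaussian integral give
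$$A=I(r)+\frac{r+\log(1-r)}{2\alpha},\qquad D=\frac{I(r)}2 .$$
For $p=n$ the values are as follows. The last column is the exact recovery constant for known coefficients (Dai et al., 2019).

| $s$ | $r(1)$ | $1/A$ | $1/D$ | $4/\log(1+s)$ |
|---|---|---|---|---|
| 2 | $1/2$ | 9.42 | **9.87** | 3.64 |
| 12 | $3/4$ | **3.69** | 3.39 | 1.56 |

At $s=2$ there is a range of $\tau$ in which almost all labels can be recovered, but not all. At $s=12$ there is no such range: the exact and almost exact thresholds coincide.

**Example 3.2.** In logistic or Poisson regression with $q=1$ and $p=10n$, a constant multiple of $\log n$ responses gives exact recovery. Fang and Li observe that an unrestricted coefficient matrix makes $\pi^\sharp$ unidentifiable when $p\ge n$. The two statements are compatible, because the coefficient matrices that explain a wrong permutation are atypical for the Gaussian law.

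### 3.3 Remarks

The two terms in $\tau^*$ have different origins. The permutation has entropy about $n\log n$. The pair revealed at position $tn$ supplies information $d\,I(r(\alpha t))$, because the coefficients are only partly learned at that point. Summing over positions gives the condition $dA>\log n$.

The last few labels are decided after all other rows have been used for training. A given transposition then beats the truth with probability about $e^{-2dD}$, which gives the condition $dD>\log n$.

The main difficulty lies between these two scales. We must exclude every permutation that moves between $2$ and $o(n)$ labels, with the sharp constant, although the fitted coefficients depend on the rows being compared. Proposition D.1 does this.

## 4 Recovery in Polynomial Time under Banded Missingness

### 4.1 The design

Assume $q\to0$, or equivalently $p=o(n)$, and fix an integer $G$. Split the response rows into $G^2$ nearly equal blocks $\mathcal I_1,\dots,\mathcal I_{G^2}$, and split the columns into $G^2$ nearly equal groups.

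In the *banded design*, a column of group $s$ covers the blocks $\mathcal I_s,\dots,\mathcal I_{s+G-1}$, with indices taken modulo $G^2$. Its entries are observed independently with probability $Gq$ on these blocks and are missing elsewhere. The expected row and column counts are still $(1+o(1))qm$ and $(1+o(1))qn$.

The labels of the first $G$ blocks are known. We call these rows *anchors*; they form a fraction $1/G$ of all rows. The other labels may be permuted arbitrarily.

### 4.2 Computation

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a constant $\Lambda$ and numbers $r_l\in[0,1)$, define
$$h_r(y,w)=\chi(y/\Lambda)\chi(w/\Lambda)\log\frac{g_r(y\mid w)}{f_0(y)},\qquad s_{ij}(M)=\sum_{l\in O_i}h_{r_l}\big(y_{il},x_j^T\hat b_l(M)\big).$$
Each $h_r$ is bounded and Lipschitz. The tuning constants $\Lambda,\delta,c$ are chosen in the proofs and depend only on $\psi,\alpha,\tau,a_0$ and $G$.

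**Algorithm 1 (Sweep).** Start with the matching $M$ of anchor pairs. For $t=G+1,\dots,G^2$:

1. Set $r_l=r(\alpha u/G)$, where $u$ is the number of blocks among $\mathcal I_1,\dots,\mathcal I_{t-1}$ covered by column $l$.
2. Join $i\in\mathcal I_t$ to every unused $x_j$ with $s_{ij}(M)\ge(1+3\delta)\log n$.
3. Add a maximum-cardinality matching of this graph to $M$.

Complete $M$ arbitrarily to a permutation.

**Algorithm 2 (Refinement).** Set $r_l=r(\alpha)$, and split the rows of $X$ into $K=\lceil n^{c/10}\rceil$ nearly equal folds. Starting from a permutation $\pi$, repeat $\lceil\log n\rceil$ times:

1. For $j$ in fold $u$, put $s_{ij}=s_{ij}(M_u)$, where $M_u$ consists of the pairs of $\pi$ whose covariate is outside fold $u$.
2. Replace $\pi$ by a permutation $\sigma$ that maximizes $\sum_is_{i\sigma(i)}$.

We count arithmetic operations and evaluations of the fixed functions $\psi$ and $h_r$. The measures $\mu_l^M$ are log-concave. All the required means can therefore be computed to accuracy $n^{-2}$, whp, in randomized polynomial time (Lovász and Vempala, 2006). Such errors change each score by $o(1)$, which the margins in the proofs absorb. The remaining steps are bipartite matching and linear assignment.

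**Theorem 4.1.** *Assume A0, A1, $q\to0$ and the banded design. The following statements hold for every sufficiently large fixed $G$.*

1. *If $\tau>1/A$, there is $c>0$ such that, for every $\pi^\sharp$, Algorithm 1 makes at most $n^{1-c}$ errors whp.*
2. *If $\tau>\tau^*$, Algorithm 1 followed by Algorithm 2 returns $\pi^\sharp$ whp.*
3. *Both impossibility statements of Theorem 3.1 remain true, for every estimator that is given the anchors.*

By a diagonal argument, $G$ may grow slowly with $n$, so $o(n)$ anchors suffice.

Under the uniform design, a fit on $n/G$ anchors supplies information $I(r(\alpha/G))$ per response, which tends to zero as $G$ grows. Under the banded design, each new row meets columns at every stage of training. It therefore receives the average of the whole learning curve, which is $A$.

## 5 Conclusion

We have determined the exact recovery threshold of the permuted GLM when the number of observations per column is proportional to the dimension. When $p=o(n)$, a banded mask makes this threshold attainable in polynomial time with a vanishing fraction of verified labels.

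The results assume Gaussian covariates and coefficients and a known response family. The estimator in Theorem 3.1 is not efficient, and we do not know whether its threshold can be attained efficiently under the uniform design.

## Appendix A. Preliminaries

We relabel the rows of $X$ so that $\pi^\sharp$ is the identity. "Row $i$" then means $x_i$ together with its mask and responses. Given $B=(b_l)$, the rows are independent. Write
$$M_T=\{(i,i):i\in T\},\qquad \hat b_l=\hat b_l(M_{[n]}),\qquad \hat b_l^S=\hat b_l(M_{[n]\setminus S}).$$
Let $\mathcal F_S$ be generated by $B$ and the rows outside $S$.

Unless stated otherwise, we treat both designs together. In both, $q_{il}=P(E_{il}=1)\le Cq$ and $\sum_lq_{il}\sim d$. Also $mp\asymp nd$, and $m\le n$ for large $n$. Chernoff bounds and the standard tail bound for the norm of a Gaussian matrix give whp, for all $i$, all $l$ and all $J$ with $|J|\le p/\log n$,
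$$|O_i|\le C\log n,\qquad |\mathcal S_l|=(\alpha+o(1))p,\qquad \|X[\mathcal S_l,:]\|+\|X[J,:]\|\le C\sqrt p. \tag{1}$$

**Moments.** Every fixed exponential moment of $\lambda=x_i^Tb_l$ is bounded for large $p$. We have $\mathbb E[e^{\pm y}\mid\lambda]=e^{\psi(\lambda\pm1)-\psi(\lambda)}$ and $|\psi'(\lambda)|\le\max_\pm|\psi(\lambda\pm1)-\psi(\lambda)|$. By A0, the variables $y$, $\psi(\lambda)$ and $\psi'(\lambda)$ therefore have bounded moments of every order.

The measure $\mu_l^{M_T}$ is the posterior of $b_l$ given $X$, $E$ and the responses in $T$. A draw from it has the same joint law with these data as $b_l$ does, so the moment bounds apply to it too.

We also use
$$\sup_\lambda f(y\mid\lambda)\le 1/\min\{\rho([y,\infty)),\ \rho((-\infty,y])\}. \tag{2}$$
Let $\mathcal Y_\Lambda$ be the compact set on which the right side is at most $\Lambda$. These sets increase to a set of full $\rho$-measure.

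**Log-concavity.** Let $\mu$ have density proportional to $e^{-p\|b\|^2/2-U(b)}$ with $U$ convex. Every $\mu_l^M$ has this form. The logarithmic Sobolev and transport inequalities for such measures (Bakry et al., 2014) give the following.

- (L1) Every 1-Lipschitz function is sub-Gaussian under $\mu$ with variance proxy $1/p$.
- (L2) For a probability measure $\mu'$ with smooth positive density,
$$\|\mathrm{mean}(\mu')-\mathrm{mean}(\mu)\|^2\le p^{-2}\int\|\nabla\log(d\mu'/d\mu)\|^2\,d\mu'.$$

**Three elementary bounds.** A log-likelihood ratio $Z$, evaluated under its numerator law, satisfies (Barron, 1986)
$$\mathbb E|Z|\le\mathbb EZ+\sqrt{2\,\mathbb EZ}. \tag{3}$$
Suppose $(1-\eta)\Sigma_0\preceq\Sigma\preceq(1+\eta)\Sigma_0$ in dimension $s$, with $\eta\le1/2$. Comparing densities gives
$$e^{-2\eta s}N(0,(1-\eta)\Sigma_0)\le N(0,\Sigma)\le e^{2\eta s}N(0,(1+\eta)\Sigma_0). \tag{4}$$
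For independent copies $W_1,\dots,W_k$ of $W$, with $k\ge2$ and $W_{k+1}=W_1$, the Hilbert–Schmidt bound on a trace gives
$$\mathbb E\prod_{u=1}^k\mathcal K_u(W_u,W_{u+1})\le\prod_{u=1}^k\big(\mathbb E\,\mathcal K_u(W,W')^2\big)^{1/2}. \tag{5}$$

**Lemma A.1 (Stability).**

*(a) Fix $\eta>0$ and a deterministic family of at most $n$ sets $T$. Whp the following holds for all these $T$, all $l$ and all matchings $M$. If $s\le p/\log n$ pairs of $M\triangle M_T$ have a response in column $l$, then $\|\hat b_l(M)-\hat b_l(M_T)\|^2\le n^\eta s/p$.*

*(b) Let $\varepsilon_n\to0$. Whp $m^{-1}\sum_l\|\hat b_l^S-\hat b_l\|\le(|S|/n)^{1/5}$ for all $S$ with $|S|\le\varepsilon_nn$.*

*Proof.* Apply (L2) with $\mu=\mu_l^M$ and $\mu'=\mu_l^{M_T}$. The gradient is a signed sum of the vectors $(y_{il}-\psi'(x_j^Tb))x_j$, in which each $x_j$ appears at most twice. In both parts, (1) gives
$$\|\hat b_l(M)-\hat b_l(M_T)\|^2\le\frac Cp\sum_{(i,j)\in M\triangle M_T}E_{il}\,e_{ijl},\qquad e_{ijl}=\int(y_{il}-\psi'(x_j^Tb))^2\,d\mu_l^{M_T}.$$
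The $e_{ijl}$ do not depend on $M$ and, given $E$, have bounded moments of every order. Their maximum over $i,j,l,T$ is therefore at most $n^{\eta/2}$ whp. This proves (a).

For (b), take $T=[n]$ and $e_i=\sum_{l\in O_i}e_{iil}$, so that $\mathbb Ee_i^2\le Cd^2$. Uniformly in $S$,
$$\frac1m\sum_l\|\hat b_l^S-\hat b_l\|^2\le\frac C{nd}\Big(|S|\sum_{i=1}^ne_i^2\Big)^{1/2}=O_p(1)\,(|S|/n)^{1/2}.$$
Take square roots and use $|S|/n\le\varepsilon_n$. ∎

The next lemma is a form of the Gaussian projection principle of Diaconis and Freedman (1984).

**Lemma A.2 (Projections).** *Let $\mu$ be as in (L1), with mean $\hat b$, and put $v=\int\|b-\hat b\|^2d\mu\le1$. Let $x,x'$ be independent $N(0,I_p)$. For every $\eta>0$, with probability at least $1-Ce^{-p/C}$, the law under $\mu$ of $(x^T(b-\hat b),x'^T(b-\hat b))$ is within $\eta$ of $N(0,vI_2)$ in bounded-Lipschitz distance.*

*Proof.* Integrate a smooth bounded Lipschitz test function against this law. By (L1), the covariance of $\mu$ is at most $I_p/p$. The integral is therefore a $Cp^{-1/2}$-Lipschitz function of $(x,x')$, and it concentrates at the stated rate.

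Its expectation is the integral of the test function against the mixture $\int N(0,\|b-\hat b\|^2I_2)\,d\mu$. By (L1), $\|b-\hat b\|$ differs from $\sqrt v$ by $O(p^{-1/2})$ in mean. Finally, the family $\{N(0,vI_2):v\le1\}$ is tight, so finitely many test functions suffice. ∎

## Appendix B. On the Learning Curve

**Lemma B.1.** *The equation $r=a\Gamma(r)$ has a unique solution, which lies in $(0,1)$ for $a>0$. The function $a\mapsto I(r(a))$ is bounded and nondecreasing.*

*Consider one column with $k$ correctly labeled observations and posterior mean $\hat b$. Put*
$$F(k)=\mathbb E\log\frac{\mathrm p(y_1,\dots,y_k\mid X)}{\prod_if_0(y_i)},$$
*where $\mathrm p$ is the density with $b$ integrated out. The increments of $F$ are bounded. If $k/p\to a$, then*
$$\|\hat b\|^2\to r(a)\ \text{ in probability},\qquad F(k)/p\to\int_0^aI(r(u))\,du .$$

*Proof.* **Uniqueness.** For $r<1$ put $t=r/(1-r)$. Observing $W$ is equivalent to observing $\sqrt t\lambda$ in standard Gaussian noise. Let $V=\mathrm{Var}(\lambda\mid W,Y)$. Log-concavity gives $V\le1/(1+t)$.

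The derivative formula for the minimum mean-square error (Guo et al., 2011), applied given $Y$, states that $\frac d{dt}\mathbb EV=-\mathbb EV^2$. Hence $(1+t)\mathbb EV$ is nondecreasing, and $\Gamma=1-(1+t)\mathbb EV$ is nonincreasing. Also $\Gamma(1)=0$, and $\Gamma(0)>0$ because $\mathbb E[\lambda Y]=\mathbb E\psi''(\lambda)>0$.

It follows that there is at most one solution, that it lies in $(0,1)$ for $a>0$, and that it is nondecreasing in $a$. The function $I$ is nondecreasing by data processing.

**Convergence.** Let $R=\|\hat b\|^2$. Let $\mu^-$, $\hat b^-$ and $R^-$ be computed without the last observation $(x,y)$. By (L2), $\mathbb E\|\hat b-\hat b^-\|^2=O(1/p)$. The total variance of $\mu^-$ is $\int\|b\|^2d\mu^--R^-=1-R^-+o_p(1)$. Pass to a subsequence along which $R$ and $R^-$ converge in law to some $R_\infty\in[0,1]$.

Let $b'$ be a draw from the full posterior, and put $\lambda=x^Tb$ and $\lambda'=x^Tb'$. Let $\nu$ be the law of $x^Tb$ under $\mu^-$, and put $g^\nu(y)=\int f(y\mid\cdot)\,d\nu$. Given $x$ and the earlier observations, $(\lambda,y,\lambda')$ has law
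$$\nu(d\lambda)\,\nu(d\lambda')\,\frac{f(y\mid\lambda)f(y\mid\lambda')}{g^\nu(y)}\,\rho(dy).$$
By Lemma A.2, $\nu$ is asymptotically $N(w,1-R^-)$, where $w=x^T\hat b^-\sim N(0,R^-)$. By (2) and Scheffé's lemma, $(R,w,\lambda,y,\lambda',g^\nu(y))$ converges in law to its counterpart in the scalar model with $r=R_\infty$. In that model, $\lambda'$ is a conditionally independent copy of $\lambda$ given $(W,Y)$.

Integration by parts under the posterior gives $p\hat b=\sum_ix_i\,\mathbb E[y_i-\psi'(x_i^Tb')\mid\text{data}]$. For every bounded Lipschitz $\zeta$, it follows that
$$\mathbb E[\zeta(R)R]=\mathbb E[\zeta(R)\,b^T\hat b]=\frac kp\,\mathbb E[\zeta(R)(y-\psi'(\lambda'))\lambda].$$
In the scalar model with $r<1$, integration by parts gives $\mathbb E[Y-\psi'(\lambda')\mid W,Y]=\mathbb E[\xi\mid W,Y]/\sqrt{1-r}$. Hence $\mathbb E[(Y-\psi'(\lambda'))\lambda]=\Gamma(r)$. For $r=1$ both sides are zero.

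The moment bounds let us pass to the limit, which yields $R_\infty=a\Gamma(R_\infty)$ almost surely. So a solution exists, and $R\to r(a)$.

**Information.** We have $F(k)-F(k-1)=\mathbb E\log(g^\nu(y)/f_0(y))$. The integrand is uniformly integrable, uniformly in $k$, because
$$\mathbb E\frac{f_0(y)}{g^\nu(y)}\le1,\qquad \mathbb E\frac{g^\nu(y)}{f(y\mid\lambda)}\le1,\qquad \log\frac{f(y\mid\lambda)}{f_0(y)}\le|y\lambda|+|\psi(\lambda)|+C .$$
The last bound uses Jensen's inequality, $\log f_0\ge-\mathbb E\psi(\xi)$, and it also shows $I(1)<\infty$. Thus the increments are bounded and converge to $I(r(a))$. Sum them, using bounded convergence. ∎

Given numbers $r_l\in(0,1)$, call a pair $(V,\mathcal L)$, with $V=(v_l)$, *$\eta$-regular* if two conditions hold.

- The set $\mathcal L$ omits at most $\eta m$ of the columns under consideration.
- For every $O\subset\mathcal L$ with $|O|\le\log^2n$, the Gram matrix of $(b_l,v_l)_{l\in O}$ lies between $1-\eta$ and $1+\eta$ times the block diagonal matrix with blocks $\left(\begin{smallmatrix}1&r_l\\ r_l&r_l\end{smallmatrix}\right)$.

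Each such block is the covariance of $(\lambda,W)$ in the scalar model.

**Lemma B.2.** *Let $T$ be deterministic. Consider columns for which $|T\cap\mathcal S_l|/p=a_l+o(1)$ uniformly whp, with $a_l$ in a fixed finite subset of $(0,\infty)$. Put $r_l=r(a_l)$ and $v_l=\hat b_l(M_T)$.*

*Whp, the quantities $\|b_l\|^2-1$ and $b_l^Tv_l-\|v_l\|^2$, and all inner products between vectors of different columns, are $O(p^{-1/3})$. For some $\eta_n\to0$, the set $\mathcal L=\{l:|\|v_l\|^2-r_l|\le\eta_n\}$ makes $(V,\mathcal L)$ $C\eta_n$-regular whp.*

*Proof.* Given $(X,E)$, the columns are independent. By Jensen's inequality, $v_l$ inherits the sub-Gaussian bound and the moment bounds of $b_l$. So all norms are at most 2 whp, and the inner products between columns are $O(p^{-1/3})$. Apply (L1) under the posterior to $(b_l-v_l)^Tv_l$, and under the prior to $\|b_l\|$.

By Lemma B.1 and Markov's inequality, $\mathcal L$ omits at most $\eta_nm$ columns whp if $\eta_n\to0$ slowly enough. Since $p^{-1/3}\log^2n\to0$, the Gram condition follows. ∎

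## Appendix C. Proof of the Almost Exact Threshold: Theorem 3.1(3)

For a permutation $\sigma$ and a set $T\subset[n]$, define
$$L_\sigma(T)=\prod_l\ \mathbb E_{b\sim N(0,I_p/p)}\prod_{i\in T\cap\mathcal S_l}\frac{f(y_{il}\mid x_{\sigma(i)}^Tb)}{f_0(y_{il})}.$$
Write $L=L_{\mathrm{id}}$. Put $\iota(t)=I(r(\alpha t))$ and $\varphi(t)=\int_0^t\iota$, so that $\varphi(1)=A$.

### C.1 Uniform concentration

**Lemma C.1.** *In the uniform design, $\max_T|\log L(T)-nd\,\varphi(|T|/n)|=o_p(nd)$. In the banded design, the same estimate holds for $T=[n]$.*

*Proof.* In the uniform design, $\max_T\sum_l\big||T\cap\mathcal S_l|-q|T|\big|=o_p(nd)$. This follows from Bernstein's inequality and a union bound over the $2^{n+m}$ choices of $T$ and of signs. Together with (1) and Lemma B.1, it shows that $\mathbb E[\log L(T)\mid E]=\sum_lF(|T\cap\mathcal S_l|)$ has the asserted value.

We now condition on a mask satisfying (1) and prove uniform concentration.

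**Step 1: bounded responses.** Suppose first that the response law has a finite alphabet, with probabilities that are smooth, Lipschitz in $\lambda$ and bounded below. We bound deviations of size $\eta nd$ in three stages.

Given $(X,B)$, changing one response changes $\log L(T)$ by $O(1)$. McDiarmid's inequality bounds the probability of a deviation from $\Psi=\mathbb E[\log L(T)\mid X,B]$ by $2e^{-\eta^2nd/C}$.

Next, $B$ enters $\Psi$ only through the response probabilities. Hence $\nabla_{b_l}\Psi=\sum_{i\in T\cap\mathcal S_l}c_{il}x_i$ with bounded $c_{il}$. On (1), $\|\nabla_B\Psi\|^2\le Cmp^2$. Gaussian concentration in $B$ again gives the bound $2e^{-\eta^2nd/C}$.

Finally, for $i\in T$,
$$\nabla_{x_i}\mathbb E[\Psi\mid X]=\sum_{l\in O_i}\mathbb E[c_{il}b_l+c'_{il}b'_l\mid X],$$
where $b_l'$ is a posterior draw and $c'_{il}$ is bounded. Given $X$, both $b_l$ and $b'_l$ are $N(0,I_p/p)$, so each summand has norm $O(p^{-1/2})$. The squared Lipschitz constant in $X$ is thus $O(nd^2/p)$, which gives the bound $2e^{-\eta^2np/C}$.

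All three bounds survive a union bound over the $2^n$ sets $T$.

**Step 2: quantization.** For every $z$, the map $\lambda\mapsto P_\lambda(Y\le z)$ is Lipschitz. Indeed, the absolute value of its derivative is
$$(\psi'(\lambda)-z)P_\lambda(Y\le z)+\mathbb E_\lambda(z-Y)_+ .$$
For $\lambda\ge0$, the second term is nonincreasing, and $P_\lambda(Y\le z)\le Ce^{z\lambda-\psi(\lambda)}$. Either $\psi'$ is bounded above or $\psi(\lambda)/\lambda\to\infty$. In both cases A0 bounds the first term from above. The case $\lambda\le0$ is symmetric.

Let $\tilde y$ be the cell of $y$ in a finite partition into intervals, replaced by a uniformly chosen cell with a small probability. Its law $\tilde f$ satisfies the conditions of Step 1. Given $\varepsilon>0$, we can choose it so that the mutual informations satisfy $I(\lambda;Y)-I(\lambda;\tilde Y)<\varepsilon$ for standard normal $\lambda$. Let $\tilde f_0$ and $\tilde L$ be the corresponding objects, and put
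$$Z_{il}=\log\frac{f(y_{il}\mid x_i^Tb_l)}{f_0(y_{il})}-\log\frac{\tilde f(\tilde y_{il}\mid x_i^Tb_l)}{\tilde f_0(\tilde y_{il})}.$$
This is a log-likelihood ratio for $y_{il}$ given $\tilde y_{il}$, with mean at most $\varepsilon$ for large $n$. By (3), $\mathbb E|Z_{il}|=O(\sqrt\varepsilon)$.

Put $Q_T=L(T)/\tilde L(T)$ and $Z_T=\sum_{i\in T}\sum_{l\in O_i}Z_{il}$. Both $Q_T^{-1}$ and $Q_Te^{-Z_T}$ are ratios of conditional densities of $y$ given $\tilde y$, with a true conditional density in the denominator. Each therefore has mean at most one.

By Markov's inequality and a union bound, whp $-n\le\log Q_T\le n+Z_T$ for all $T$. By Jensen's inequality, $0\le\mathbb E\log Q_T\le\mathbb EZ_T$. With Step 1, this gives
$$\max_T|\log L(T)-\mathbb E\log L(T)|\le o_p(nd)+\sum_i\sum_{l\in O_i}(|Z_{il}|+\varepsilon).$$
The last sum has mean $O(\sqrt\varepsilon\,nd)$, and $\varepsilon$ is arbitrary. ∎

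### C.2 Achievability

Assume $\tau A>1$ and the uniform design. Call $\sigma$ *typical* if
$$\max_T|\log L_\sigma(T)-nd\,\varphi(|T|/n)|\le\eta_nnd,$$
where $\eta_n\to0$ slowly enough that the truth is typical whp. The estimator returns any typical permutation.

Fix $\varepsilon>0$, and let $\sigma$ move at least $\varepsilon n$ points. Write its number of cycles, including fixed points, as $n-j$. Then $j\ge\varepsilon n/2$. At most $2^nn^j$ permutations have $n-j$ cycles.

**An order on the rows.** List the cycles by increasing length, writing each as $i,\sigma^{-1}(i),\sigma^{-2}(i),\dots$. Call a row *fresh* if it is not the last of its cycle. There are $j$ fresh rows. When the pair $(y_i,x_{\sigma(i)})$ of a fresh row is revealed, its true covariate $x_i$ has not yet appeared.

The first $t$ positions contain at least $t(n-j)/n-1$ complete cycles, and hence at most $tj/n+1$ fresh rows.

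Cut the list at $t_u=\lfloor un/N\rfloor$ for $0\le u\le N$, where $N$ is a large constant. Within each piece, move the rows that are not fresh to the end. The true covariate of a fresh row still appears after it.

**A martingale.** For a fresh row $i$ with set of predecessors $T$, let $U_i=L_\sigma(T\cup\{i\})/L_\sigma(T)$. As a function of the responses of row $i$, it integrates to one against $\prod_{l\in O_i}f_0(y_{il})$.

Given $(B,E)$, write the density of these responses as $\omega_i\prod_lf_0(y_{il})$. They are conditionally independent of $x_{\sigma(i)}$ and of the earlier pairs. Therefore
$$\mathbb E\prod_{i\text{ fresh}}U_i/\omega_i=1. \tag{6}$$
Whp, every Gram matrix of $(b_l)_{l\in O_i}$ is within $o(1)$ of the identity in Frobenius norm. Data processing and (3) then give $\mathbb E[\,|\log\omega_i|\mid B,E]=o(1)$. So whp $\sum_i|\log\omega_i|\le n$, and this event does not depend on $\sigma$.

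**Typical permutations make the product large.** Let $j_u$ be the number of fresh rows in positions $(t_u,t_{u+1}]$. Typicality and the monotonicity of $\iota$ give
$$\sum_{i\text{ fresh}}\log U_i\ge d\sum_uj_u\,\iota(t_u/n)-2N\eta_nnd .$$
Since $\sum_{u'\ge u}j_{u'}\ge j(1-t_u/n)-1$, summation by parts gives $\sum_uj_u\,\iota(t_u/n)\ge j(A-C/N)-C$. For large $N$, the displayed sum is thus at least $(1+\delta)j\log n$ for some $\delta>0$.

By (6) and Markov's inequality, the probability that some such $\sigma$ is typical is at most
$$o(1)+\sum_{j\ge\varepsilon n/2}2^nn^j\,e^nn^{-(1+\delta)j}\to0 .$$

### C.3 Converse

Assume $\tau A<1$. The quantity $L_\sigma([n])$ is the density of the data under $\sigma$ with respect to a law that does not depend on $\sigma$. Namely, under that law the responses are independent with density $f_0$. A Hamming ball of radius $\varepsilon n$ has at most $2n^{\varepsilon n}$ elements. For uniform $\pi^\sharp$, therefore,
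$$P(d_H(\hat\pi,\pi^\sharp)\le\varepsilon n)\le P\big(\log L([n])>nd(A+\eta)\big)+\frac{2n^{\varepsilon n}e^{nd(A+\eta)}}{n!}.$$
By Lemma C.1, this tends to zero for small $\varepsilon$ and $\eta$.

In the banded design, the anchors have at most $n^{(1+o(1))n/G}$ possible labelings. The last term is multiplied by this number, and it still tends to zero for large $G$. ∎

## Appendix D. Proof of Exact Recovery: Theorem 3.1(1)

In this appendix $r_l=r=r(\alpha)$ and $h=h_r$.

**Proposition D.1.** *Assume $\tau D>1$, in either design. For every sufficiently large $\Lambda$ there is $\delta_0>0$ with the following property. Let $\varepsilon_n\to0$. Whp, for every $S$ with $2\le|S|\le\varepsilon_nn$ and every permutation $\sigma$ of $S$ without fixed points,*
$$\sum_{i\in S}\sum_{l\in O_i}\big[h(y_{il},x_i^T\hat b_l^S)-h(y_{il},x_{\sigma(i)}^T\hat b_l^S)\big]\ge\delta_0|S|\log n. \tag{7}$$

*Proof.* **Step 1: the cutoff.** Put
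$$\mathcal K(w,w')=\int g_r(y\mid w)\,e^{(h(y,w')-h(y,w))/2}\rho(dy).$$
Let $\ell=g_r(y\mid w)/f_0(y)$, and define $\ell'$ likewise with $w'$. The integrand is at most $f_0(\ell+\sqrt\ell)(1+\sqrt{\ell'})$. The integral of this bound is at most $3+(\int f_0\ell\ell'\,d\rho)^{1/2}$, which is square integrable because $\mathbb E\int f_0\ell\ell'\,d\rho=1$.

By dominated convergence, $\mathcal K\to1-H$ in $L^2$ as $\Lambda\to\infty$. For large $\Lambda$ we can therefore choose $\delta_0>0$ such that, for all $i$ and large $n$,
$$\prod_l\big(\mathbb E(1-q_{il}+q_{il}\mathcal K)^2\big)^{1/2}\le n^{-1-3\delta_0}. \tag{8}$$

**Step 2: a regular proxy independent of the rows in $S$.** Let $k=|S|$ and $\gamma=(k/n)^{1/5}$. Let $\mathcal E_S$ be the event that some $C\eta_n$-regular pair $(V,\mathcal L)$ satisfies $m^{-1}\sum_l\|\hat b_l^S-v_l\|\le\gamma$.

By Lemmas A.1(b) and B.2, all the events $\mathcal E_S$ hold simultaneously whp, with the witness $v_l=\hat b_l$. This witness depends on the rows in $S$, but the event $\mathcal E_S$ belongs to $\mathcal F_S$. On $\mathcal E_S$ the set of witnesses is compact, so we may select one that is $\mathcal F_S$-measurable.

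Use this witness from now on, condition on $\mathcal F_S$, and put $\Delta_l=\hat b_l^S-v_l$.

**Step 3: replacing the estimates by the proxy.** The function $a(x)=m^{-1}\sum_l|x^T\Delta_l|$ is $\gamma$-Lipschitz and has Gaussian mean at most $\gamma$. Hence
$$P\Big(\sum_{i\in S}a(x_i)>k(\gamma+\sqrt\gamma)\ \Big|\ \mathcal F_S\Big)\le e^{-k/(2\gamma)} .$$
The sum of these bounds over all $S$ tends to zero, because $\binom nk\le(en/k)^k$ and $n/k\ge1/\varepsilon_n$. We work outside these events.

Let $T_\sigma$ be the left side of (7), with $\hat b_l^S$ replaced by $v_l$ and with $l$ restricted to $\mathcal L$. The two expressions differ by at most a constant times
$$\sum_{i\in S}\sum_lE_{il}\min\big\{1,\ \mathbf 1\{l\notin\mathcal L\}+|x_i^T\Delta_l|+|x_{\sigma(i)}^T\Delta_l|\big\}.$$
Given the covariates, this is a sum of independent $[0,1]$-valued variables with mean $o(k\log n)$, uniformly in $S$ and $\sigma$. By Chernoff's bound, the difference exceeds $\delta_0k\log n$ with probability at most $n^{-2k}$.

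**Step 4: the main term.** Condition on masks with $|O_i|\le C\log n$ for $i\in S$. The covariate $x_i$ enters $T_\sigma$ only through the pairs $(x_i^Tb_l,x_i^Tv_l)$ with $l\in(O_i\cup O_{\sigma^{-1}(i)})\cap\mathcal L$.

By regularity and (4), we may bound $\mathbb Ee^{-T_\sigma/2}$ by replacing these pairs with independent copies of $(\lambda,W)$ scaled by $1+o(1)$. This costs a factor $n^{o(1)}$ per row. The scaling changes the first two moments of $\mathcal K$ by $o(1)$, because $h$ is bounded.

Now drop the restriction on the masks and average over them. The expectation factorizes over columns, and column $l$ contributes
$$\mathbb E\prod_{i\in S}\big(1-q_{il}+q_{il}\mathcal K(W_i,W_{\sigma(i)})\big).$$
Apply (5) to each cycle, and then (8). The $o(m)$ omitted columns cost another factor $n^{o(1)}$ per row. We obtain
$$\mathbb E\big[e^{-T_\sigma/2};\ \max_{i\in S}|O_i|\le C\log n\ \big|\ \mathcal F_S\big]\le n^{-(1+2\delta_0)k}.$$
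On this mask event, $T_\sigma\le2\delta_0k\log n$ thus has probability at most $n^{-(1+\delta_0)k}$.

There are at most $n^k$ choices of $(S,\sigma)$ with $|S|=k$. A union bound over Steps 3 and 4 proves (7). ∎

*Proof of Theorem 3.1(1).* By Appendix C, there are an estimator $\pi_0$ and a sequence $\varepsilon_n\to0$ with $d_H(\pi_0,\pi^\sharp)\le\varepsilon_nn/2$ whp. Consider the Hamming ball of this radius around $\pi_0$.

For $\pi\ne\pi'$ in the ball, let $M$ be their set of common pairs. Say that $\pi$ *beats* $\pi'$ if
$$\sum_i\big(s_{i\pi(i)}(M)-s_{i\pi'(i)}(M)\big)>0 .$$
This relation is antisymmetric, so at most one permutation beats all the others in the ball. By Proposition D.1, whp the truth does. The estimator returns that permutation. ∎

## Appendix E. Proof of the Converse: Theorems 3.1(2) and 4.1(3)

By Section C.3, it remains to treat $\tau D<1$.

**Side information.** Fix $0<\theta<\min\{a_0/2,(1-\tau D)/3\}$ and a set $S$ of $\lfloor n^{1-\theta}\rfloor$ response rows. In the banded design, take $S$ inside one block without anchors and keep only the columns that cover this block. Rename their number $m$ and their observation rate $q$; this does not change $\tau$ or $D$.

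Reveal $\pi^\sharp$ outside $S$. The set $\mathcal L$ of Lemma B.2, for $T=[n]\setminus S$, is then observable. Reveal also $b_l$ for every $l\notin\mathcal L$. For $i\in S$, put
$$(r_l,w_{il})=\begin{cases}(r(\alpha),\ x_i^T\hat b_l^S),&l\in\mathcal L,\\ (1,\ x_i^Tb_l),&l\notin\mathcal L.\end{cases}$$
For distinct $i,j\in S$, define
$$Z_{ij}=\sum_{l\in O_i}\log\frac{g_{r_l}(y_{il}\mid w_{jl})}{g_{r_l}(y_{il}\mid w_{il})}+\sum_{l\in O_j}\log\frac{g_{r_l}(y_{jl}\mid w_{il})}{g_{r_l}(y_{jl}\mid w_{jl})}.$$
For large constants $\Lambda$ and $C_1$, let $\mathcal A_{ij}$ be the event that:

- $Z_{ij}\ge0$ and $|O_i\cup O_j|\le C_1\log n$;
- all observed responses of rows $i$ and $j$ lie in $\mathcal Y_\Lambda$;
- $|w_{il}|,|w_{jl}|\le\Lambda$ for all $l\in O_i\cup O_j$.

**Each $\mathcal A_{ij}$ gives a competitor.** The posterior odds of the transposition $(i\,j)$ against the truth are a product over $l\in O_i\cup O_j$. For $l\notin\mathcal L$, the factor is exactly the corresponding factor of $e^{Z_{ij}}$. For $l\in\mathcal L$, its denominator is
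$$\int f(y_{il}\mid x_i^Tb)^{E_{il}}f(y_{jl}\mid x_j^Tb)^{E_{jl}}\,\mu(db), \tag{9}$$
where $\mu$ is the posterior of $b_l$ without rows $i$ and $j$. Its numerator is (9) with $x_i$ and $x_j$ exchanged.

The following estimates hold whp, uniformly in $i,j,l$. Since $|S\cap\mathcal S_l|\le Cpn^{-\theta}$, Lemma A.1(a) gives $\|\hat b_l^{\{i,j\}}-\hat b_l^S\|\le n^{-\theta/3}$. This difference is independent of $x_i$ and $x_j$, so its inner products with them are $o(1)$. By Jensen's inequality and high moments, $\int\|b\|^2d\mu=1+o(1)$. The total variance of $\mu$ is therefore $1-r(\alpha)+o(1)$.

On the compact sets in the definition of $\mathcal A_{ij}$, the integrands are uniformly bounded by (2) and equicontinuous, and $g_r$ is bounded below. By Lemma A.2, the numerator and the denominator each equal $1+o(1)$ times the corresponding product of densities $g_r$. Hence whp every event $\mathcal A_{ij}$ that occurs gives posterior odds at least $n^{-o(1)}$.

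**Reduction to independent columns.** Condition on $\mathcal F_S$, on the event of Lemma B.2. The rows of $S$ are then independent and identically distributed; label three of them $1,2,3$. Let $P^0$ be the law under which all pairs $(w_{il},y_{il})$ are independent and follow the scalar model with parameter $r_l$.

Given the masks, the events $\mathcal A_{12}$ and $\mathcal A_{12}\cap\mathcal A_{13}$ involve $O(\log n)$ Gaussian coordinates. Apply both sides of (4), using the Gram estimates of Lemma B.2. On the compact sets in question, rescaling by $1+o(1)$ changes the density of $w$, or of $(w,y)$, by a factor $1+o(1)$. The conditional probabilities of the two events are thus within factors $n^{o(1)}$ of their probabilities under $P^0$.

**First moment.** Let $Z^l$ be the contribution of column $l$ to $Z_{12}$, and let $J^l$ be the indicator of the boundedness conditions in that column. Then
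$$\beta_l:=\mathbb E^0[e^{Z^l/2}J^l]=(1-q)^2+2q(1-q)c_1+q^2c_2 .$$
For $l\in\mathcal L$, the constants $c_u$ increase to $\mathbb E(1-H)^u$ as $\Lambda\to\infty$. For the other $o(m)$ columns they are positive constants. So $\prod_l\beta_l\ge n^{-2\tau D-\theta}$ for large $\Lambda$.

Tilt column $l$ by $e^{Z^l/2}J^l/\beta_l$. The tilted law is invariant under exchanging $w_{1l}$ and $w_{2l}$, so $Z^l$ is symmetric. It is also bounded, and the column lies in $O_1\cup O_2$ with probability $O(q)$.

With tilted probability at least $1/3$, we therefore have $0\le Z_{12}\le d^{2/3}$ and $|O_1\cup O_2|\le C_1\log n$. Undoing the tilt gives
$$P^0(\mathcal A_{12})\ge n^{-2\tau D-\theta-o(1)}.$$

**Second moment.** Let $\mathcal K_l=1-qH_l$, where $H_l$ is $H$ computed with $r_l$. Integrating out the masks and responses and using (5), we get
$$P^0(\mathcal A_{12}\cap\mathcal A_{13})\le\mathbb E^0e^{(Z_{12}+Z_{13})/2}=\prod_l\mathbb E\big[\mathcal K_l(W_1,W_2)\mathcal K_l(W_2,W_3)\mathcal K_l(W_3,W_1)\big]\le n^{-3\tau D+o(1)}.$$
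Let $N$ be the number of pairs $\{i,j\}\subset S$ for which $\mathcal A_{ij}$ occurs. Events for disjoint pairs are conditionally independent. Given $\mathcal F_S$, therefore,
$$\mathbb EN\ge n^{2-2\tau D-3\theta-o(1)},\qquad \frac{\mathrm{Var}\,N}{(\mathbb EN)^2}\le\frac1{\mathbb EN}+n^{\tau D-1+3\theta+o(1)}\to0 .$$
So whp $N$ exceeds a positive power of $n$, and the posterior probability of the truth tends to zero in probability.

For every $t>0$, any estimator succeeds with probability at most $t$ plus the probability that the truth has posterior mass above $t$. This proves the converse. ∎

## Appendix F. Proof of the Polynomial-Time Results: Theorem 4.1(1)–(2)

### F.1 The effect of wrong training pairs

The matchings produced by the algorithms depend on all the data. We therefore need a bound that is uniform over matchings.

**Lemma F.1.** *Fix $0<c<a_0$, $\eta>0$, and a deterministic family of at most $n$ sets $T$. Let the $r_l$ range over a fixed finite set. Whp the following holds for all these $T$ and every matching $M$ with $k=|M\triangle M_T|\le n^{1-c}$. There is a set of at most $kn^{-c/5}$ exceptional indices such that*
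$$|s_{ij}(M)-s_{ij}(M_T)|\le\eta\log n$$
*whenever $i$ and $j$ are not exceptional, $j\notin T$, and $x_j$ is not used by $M$.*

*Proof.* Let $\Delta_l=\hat b_l(M)-\hat b_l(M_T)$, and let $\eta'>0$ be a small constant.

**Columns.** Call a column *spoiled* if more than $pn^{-c/2}$ pairs of $M\triangle M_T$ have a response in it. By (1), the number $s$ of spoiled columns is at most $Ckn^{c/2}\log n/p$. Hence $s\le kn^{-c/5}/2$ and $s\le Cn^{-c/2}m$. For every other column, Lemma A.1(a) gives $\|\Delta_l\|\le n^{-c/5}$.

**Response rows.** Fix a set of $s\le Cn^{-c/2}m$ columns. A given row has more than $\eta'\log n$ responses in it with probability at most $(Cn^{-c/2})^{\eta'\log n}\le n^{-4}$. There are at most $(mn)^s$ choices of $s$ columns and $s$ rows. So whp no such set of columns has more than $s$ such rows. Declare these rows exceptional for the set of spoiled columns.

**Covariate rows.** Let $P_j$ be the projection onto the span of $\{b_l:l\in O_j\}$. Whp $\|P_jx_j\|\le\log n$ for all $j$. Thus $(P_jx_j)^T\Delta_l=o(1)$ in the unspoiled columns.

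Fix $T$ and $M$. Condition on $B$, $E$, the observed responses, and the covariates used by $M$ or $M_T$. This determines every $\Delta_l$. For the remaining $j$, the vectors $x_j-P_jx_j$ are still independent centered Gaussians with covariance at most $I_p$.

Declare such a $j$ exceptional if $|(x_j-P_jx_j)^T\Delta_l|>\eta'$ for some $l$ with $\|\Delta_l\|\le n^{-c/5}$. These events are independent, and each has probability at most $\exp(-n^{c/3})$. More than $kn^{-c/5}/2$ of them occur with probability at most $\exp(-kn^{2c/15}/4)$. For each $k\ge1$ there are at most $n^{2k+1}$ choices of $(T,M)$, so a union bound applies.

For nonexceptional $i$ and $j$, the score changes by at most $C\eta'\log n$, because each $h_{r_l}$ is bounded and Lipschitz. Take $\eta'$ small enough. ∎

### F.2 The sweep

Assume $\tau A>1$, and take $G$ so large that $\tau(A-I(1)/G)>1$. Choose $\delta>0$ with $\tau(A-I(1)/G)>1+6\delta$.

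Consider step $t$, and put $T=\mathcal I_1\cup\dots\cup\mathcal I_{t-1}$. The $G$ column groups that cover $\mathcal I_t$ cover at least $0,1,\dots,G-1$ earlier blocks, respectively. By monotonicity, the average of $I(r_l)$ over these groups is at least
$$\frac1G\sum_{u=0}^{G-1}I(r(\alpha u/G))\ge A-I(1)/G .$$

**Scores with correct training pairs.** Write $s^*_{ij}=s_{ij}(M_T)$, for $i\in\mathcal I_t$ and $j\notin T$. Columns with $r_l=0$ contribute zero, and Lemma B.2 applies to the others. By dominated convergence, for every $\varepsilon>0$ and all large $\Lambda$,
$$\mathbb Eh_{r_l}(Y,W)\ge I(r_l)-\varepsilon,\qquad \mathbb Ee^{h_{r_l}(Y,W')}\le1+\varepsilon .$$

Condition on $B$ and the rows in $T$, and restrict to $|O_i|\le C\log n$. The comparison with independent columns in Step 4 of Proposition D.1 gives, for $j\ne i$ and fixed $\vartheta\in(0,1)$,
$$\mathbb Ee^{s^*_{ij}}\le n^{\tau\varepsilon+o(1)},\qquad \mathbb Ee^{-\vartheta s^*_{ii}}\le n^{-\vartheta(1+6\delta-\tau\varepsilon)+C\vartheta^2+o(1)} .$$
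Take $\tau\varepsilon<\delta$, and then take $\vartheta$ small. By Markov's inequality, there is $c\in(0,a_0)$ such that whp:

- at most $n^{1-2c}$ rows have $s^*_{ii}<(1+4\delta)\log n$;
- at most $n^{1-2c}$ pairs with $j\ne i$ have $s^*_{ij}\ge(1+2\delta)\log n$.

**Induction over blocks.** Let $k_t=|M\triangle M_T|$ before step $t$, and suppose $k_t\le n^{1-c}$. Apply Lemma F.1 with $\eta=\delta$. There are at most $k_t$ exceptional indices. At most $k_t$ covariates outside $T$ have been used, and at most $k_t$ covariates in $T$ are unused.

Put $z=n^{1-2c}+2k_t$. The graph of step $t$ contains all but at most $z$ of the true pairs of $\mathcal I_t$. Every matching in it contains at most $z$ false pairs. A maximum matching therefore misses at most $2z$ true pairs, and
$$k_{t+1}\le k_t+3z=7k_t+3n^{1-2c}.$$
Initially $k_t=0$, and there are fewer than $G^2$ steps. Hence $k_t=O(n^{1-2c})$ throughout. This proves Theorem 4.1(1).

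### F.3 The refinement

Assume also $\tau D>1$. Let $J_1,\dots,J_K$ be the folds, and for $j\in J_u$ put $s^*_{ij}=s_{ij}(M_{[n]\setminus J_u})$. We claim that whp every permutation $\sigma$ satisfies
$$\sum_i(s^*_{ii}-s^*_{i\sigma(i)})\ge\tfrac12\delta_0\,d_H(\sigma,\mathrm{id})\log n. \tag{10}$$

**Short cycles.** Fix a large constant $N$. Let $|S|\le N$ and $j\in S\cap J_u$. Whp $|J_u\cap\mathcal S_l|\le Cp/K$ for all $u$ and $l$. Lemma A.1(a) then gives $\|\hat b_l^{J_u}-\hat b_l^S\|\le n^{-c/30}$.

This difference is independent of $x_j$. Its inner product with $x_j$ is therefore $o(1)$ whp, uniformly over the polynomially many choices of $S$, $j$ and $l$. By Proposition D.1, every cycle of length $k\in[2,N]$ contributes at least $(\delta_0-o(1))k\log n$ to the left side of (10).

**Long cycles.** Cut a cycle of length $k>N$ into arcs of $N$ rows and at most one shorter arc, and close each arc into a cycle. This alters at most $2k/N$ scores, each of size $O(\log n)$, and creates at most one fixed point. For large $N$, the original cycle thus contributes at least $\delta_0k\log n/2$. This proves (10).

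**Contraction.** Suppose the current permutation has $k\le n^{1-c}/2$ errors. Apply Lemma F.1 to every fold, with $T=[n]\setminus J_u$, $M=M_u$ and $\eta=\delta_0/8$. In total there are at most $2Kkn^{-c/5}\le Ckn^{-c/10}$ exceptional indices.

The next permutation $\sigma$ satisfies $\sum_i(s_{ii}-s_{i\sigma(i)})\le0$, and only the rows moved by $\sigma$ contribute to this sum. Each exceptional index appears in at most three of its scores, and all scores are $O(\log n)$. Comparing with (10) gives
$$\tfrac14\delta_0\,d_H(\sigma,\mathrm{id})\le Ckn^{-c/10}.$$
Each round therefore multiplies the number of errors by $O(n^{-c/10})$. The events used hold simultaneously for all matchings, so this bound applies in every round. After a bounded number of rounds there are no errors, and the permutation no longer changes. This proves Theorem 4.1(2). ∎
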